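# Nearly Exact Replicates at a Constant Reading Cost for Analytic Functions of Bounded Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling bootstraps assess an estimator computed from $N$ records by reading part of the data again. Their known error bounds fall polynomially in the amount read. We show that an exponential rate is attainable. Let the estimator be an analytic function of the mean of bounded i.i.d. vectors, with asymptotic variance bounded away from zero, and add to it a random jitter of order $\sqrt n/N$. From $n\le N$ reserved records we generate a number of replicates proportional to $n$. Their joint law is within $Ce^{-cn}$, in total variation, of independent draws from the *true* sampling distribution. The constants depend neither on $N$ nor on the dimension. For the sample mean, and $n$ at most a small multiple of $N$, both the number of replicates and the exponent are of optimal order. Consequently, of order $\log(1/\delta)$ records suffice for a confidence interval with coverage error $\delta$. This construction uses the formula of the estimator, and we bound only its reading cost. A second method merely refits the estimator on weighted subsets. For any fixed $D$, it attains coverage error $N^{-D}$, with the usual asymptotic length, in time $O(\log^6N)$ beyond the point estimate when fitting has linear cost.

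## 1. INTRODUCTION

When a dataset lives on a hard drive, the point estimate can often be obtained in a single pass. Assessing its uncertainty is more expensive, because the traditional bootstrap (TB) handles $N$ records for every replicate. The subsampled bootstrap (Bickel et al., 1997), the bag of little bootstraps (BLB; Kleiner et al., 2014) and the subsampled double bootstrap (SDB; Sengupta et al., 2016) work with small subsets instead.

Ma and Wang (2020) asked how a time budget should be spent on these methods. With $R$ subsets of size $m$ and $B$ resamples per subset, they modeled the running time of BLB as
$$\beta_1 mBR+\beta_2 mR. \tag{1.1}$$
The first term pays for fitting and the second for reading. Their estimate of $\beta_2/\beta_1$ was about 460. They chose the hyperparameters to minimize the mean squared error (MSE) of the squared standard error. Ma et al. (2023) carried this program further. For SDB with budget $C_{\max}$, their choice gives a relative MSE of order $C_{\max}^{-2/3}+N^{-1}$.

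The standard error is wanted for intervals and tests, and these depend on the whole sampling distribution. This raises a more basic question. Once the point estimate is available, how many records must be read, by any method, to reproduce that distribution with error $\delta$?

The available answers are polynomial. Kleiner et al. (2014) obtained error $O_p(1/N)$ for BLB with subsets of size at least of order $\sqrt N$. Extrapolation in the subset size removes a fixed number of error terms (Bickel and Yahav, 1988; Bickel et al., 1997). Bootstrap iteration reaches any fixed power of $1/N$ (Hall, 1986), and He et al. (2026) obtained two-sided coverage error $O(N^{-2})$ with very few inner resamples. Both use resamples of the full data. For bounded means there are asymptotically efficient intervals with guaranteed coverage (Romano and Wolf, 2000; Ming et al., 2026), but the guarantee bounds coverage only from below. The closest work in spirit is that of Cui and Liu (2025) on posterior sampling. They reduce the total variation bias of a plug-in sampler to $O(n^{-k})$ for each fixed $k$.

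We show that the answer is logarithmic in $1/\delta$ and free of $N$, for analytic functions of bounded means with nondegenerate variance. There are three results.

First, $n$ reserved records yield of order $n$ replicates whose joint law is within $Ce^{-cn}$ of independent draws from the true sampling distribution of the slightly jittered estimator (Theorem 1). Each replicate thus costs a constant number of reads, and the usual bootstrap approximation error is absent. The resulting intervals have coverage error at most $Ce^{-cn}$, and their critical values have MSE of order $1/n$ (Theorem 2). Cramér's condition is not required.

Second, these orders are optimal for the sample mean when $n$ is at most a small multiple of $N$ (Theorem 3). The lower bound on coverage error applies to every confidence set lying within $O(\sqrt n)$ standard errors of the estimate.

Third, a signed mixture of little bootstraps attains coverage error $\delta$ at a cost polynomial in $\log(1/\delta)$, with both terms of (1.1) counted (Theorem 4). Like BLB, it treats the estimator as a black box.

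These results are possible although $n$ records cannot estimate the sampling distribution more accurately than $n^{-1/2}$. An interval needs only replicates whose *unconditional* law is correct. Our main technical result is that, up to a negligible error, the logarithm of the sampling density is an analytic function of the population, with bounds uniform in $N$. It can therefore be estimated without bias from a few records, which is enough for rejection sampling.

Several tools are borrowed. The analytic representation extends the saddlepoint method (Daniels, 1954; Bolthausen, 1986) to complex weights. The sampler uses the Bernoulli factory and the randomly indexed power series of Nacu and Peres (2005), and the Poisson acceptance step of Beskos and Roberts (2005). Paes Leme and Niazadeh (2026) also use a scalar factory to compensate for a rare bad sample. The black-box method uses a Bernoulli race (Dughmi et al., 2017) and well-conditioned extrapolation (compare Low et al., 2019). Analytic continuation as a way to rule out similar tests goes back to Linnik (1968).

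Section 2 describes the methods. Section 3 states their properties and the consequences for hyperparameter selection. Section 4 discusses limitations, and the Appendix contains all proofs.

## 2. BOOTSTRAP METHODS

### 2.1. Model and Notation

Let the records be i.i.d. with law $P$ on the closed unit ball of a real separable Hilbert space $\mathcal H$, for example $\mathbb R^d$. Write $\mu=\mu_P$ for the mean. The parameter is $\theta=g(\mu)$, where $g:\mathcal H\to\mathbb R$ is a Borel function. Fix $0<\rho\le1\le M$ and $0<\sigma_0\le1/2$. The class $\mathcal P=\mathcal P(\rho,M,\sigma_0)$ consists of the laws satisfying two conditions.

**(C1)** The restriction of $g$ to the ball of radius $\rho$ about $\mu$ extends holomorphically to the corresponding open ball in the complexification of $\mathcal H$, with modulus at most $M$.

**(C2)** The asymptotic variance $\sigma^2=\operatorname{var}\{\dot g(\mu)X\}$ is at least $\sigma_0^2$. Here $\dot g$ is the derivative of $g$.

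We also use the larger classes $\mathcal P_i=\mathcal P(\rho/2^i,M,\sigma_0/2^i)$ for $i=1,2$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, all constants depend only on $(\rho,M,\sigma_0)$.

The file holds $N+n$ records. The estimator is $\hat\theta=g(\bar X)$, where $\bar X$ is the mean of $N$ records, and the other $n$ records are reserved for inference. If the mean of the whole file is stored, then $\bar X$ is obtained by reading the reserved records and subtracting them.

To remove lattice effects, let $\xi$ be a sum of $k$ independent uniform variables on $[-1,1]$, independent of the data, where $1\le k\le N$. Define
$$\tilde\theta=\hat\theta+\xi/N,\qquad Z=\sqrt N(\tilde\theta-\theta).$$
The jitter adds $k/(3N)$ to the variance of $Z$. Let $F_P$ denote the law of $Z$, and also its distribution function, and let $f_P$ be its density. These objects are defined for every law on the unit ball.

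### 2.2. Little Bootstraps

A *little bootstrap replicate of size $m$* is obtained as follows. Read $m$ fresh records, with empirical law $\hat P_m$. Generate the multinomial frequencies of a resample of size $N$ from them, and let $\bar X^*$ be its mean. With a fresh copy $\xi^*$ of the jitter, return
$$\sqrt N\{g(\bar X^*)-g(\mu_{\hat P_m})\}+\xi^*/\sqrt N. \tag{2.1}$$
Apart from the jitter, this is the basic step of BLB and SDB. Under (1.1) it costs $O\{(\beta_1+\beta_2)m\}$. Its distribution function is $EF_{\hat P_m}$, which differs from $F_P$ because $F_P$ is nonlinear in $P$.

### 2.3. The Factory Bootstrap

Let $\Phi(x)=(x,x\otimes x)$, with the Hilbert–Schmidt norm on the second component, so that $\|\Phi(x)\|\le\sqrt2$. Consider finitely supported complex measures $V$ on the unit ball. Write $|V|$ for the sum of the moduli of the weights, and put $\Phi(V)=\int\Phi\,dV$. For $V$ of total mass zero, define
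$$\|V\|=\max\{|V|/12,\ \|\Phi(V)\|/\varepsilon\}.$$
A function of $V$ is called holomorphic if it is holomorphic in the weights on each fixed finite support. Let $\varphi_s$ be the $N(0,s^2)$ density.

**Proposition 1.** *There are positive constants $\varepsilon,y_0,N_0$ with the following property. Let $P\in\mathcal P_2$ be finitely supported, let $N\ge N_0$ and $1\le k\le N$, and put*
$$s^2=\sigma^2+k/(3N),\qquad w(z)=1+z^2/s^2.$$
*There is a function $\Lambda(V,z)$, defined for $\|V\|<1$ and real $|z|\le y_0\sqrt N$, which is holomorphic in $V$, is real for real $V$, and satisfies*
$$|\Lambda(V,z)|\le w(z)/8. \tag{2.2}$$
*Put $\tilde f(V,z)=\varphi_s(z)e^{\Lambda(V,z)}$ for $|z|\le y_0\sqrt N$, and $\tilde f(V,z)=0$ otherwise. Whenever $\|V\|<1$ and $P+V$ is a probability measure,*
$$\int|f_{P+V}(z)-\tilde f(V,z)|\,dz\le Ce^{-ck}. \tag{2.3}$$

Appendix B constructs $\Lambda$ explicitly. Write its Taylor series as $\sum_{j\ge0}\Lambda_j(V,\dots,V;z)$, with $\Lambda_j$ symmetric and $j$-linear.

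We need one published result (Nacu and Peres, 2005, Theorem 2 and Proposition 21). Let $\psi$ be a real analytic map from a closed interval $I\subset(0,1)$ into $(0,1)$. Then an algorithm turns independent tosses of a coin with unknown bias $p\in I$ into one toss with bias exactly $\psi(p)$. The number of tosses it uses has exponential tails, uniformly in $p\in I$. Such an algorithm is called a Bernoulli factory.

Fix $\zeta\le\min(\varepsilon,1)/30$ so small that, for laws $P$ and $P_0$, the conditions $P\in\mathcal P_1$ and $\|\Phi(P_0)-\Phi(P)\|\le\zeta$ imply $P_0\in\mathcal P_2$. This is possible because, by Cauchy's estimates, the two asymptotic variances differ by $O(\zeta)$. The *factory bootstrap* (FB) has four steps. Every use of a step takes fresh records.

**Step 1 (pilot).** Read $\lfloor n/2\rfloor$ records, with empirical law $P_0$. Take $s,w,\Lambda$ from Proposition 1 applied at $P_0$ with $k=n$.

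**Step 2 (an unbiased little sample).** A block consists of $\lceil32/\zeta^3\rceil$ records. Mark a block if its empirical law $Q$ satisfies $\|\Phi(Q-P_0)\|>2\zeta$. Otherwise mark it with probability $\zeta/16$. Let $p$ be the overall marking probability.

Read blocks until an unmarked one appears, and call its empirical law $W_0$. Continue until a marked one appears, and call its empirical law $W_1$. Feed the marks of further blocks to the factory for $p/\zeta$ on $[\zeta/16,\zeta/8]$, obtaining $U\in\{0,1\}$. Return
$$W=(1-\zeta U)W_0+\zeta UW_1.$$

**Step 3 (an unbiased exponent).** Given $z$, draw $J\ge1$ with $\Pr(J=j)=2^{-j}$. Obtain $W^{(1)},\dots,W^{(J)}$ from Step 2, and return
$$\hat\Lambda(z)=\Lambda_0(z)+2^J\Lambda_J(W^{(1)}-P_0,\dots,W^{(J)}-P_0;z).$$

**Step 4 (acceptance).** Propose $z\sim N(0,2s^2)$, and reject it if $|z|>y_0\sqrt N$. Otherwise toss a Poisson number of coins, with mean number $w(z)/2$. Each coin uses its own $\hat\Lambda(z)$ and shows heads with probability $1/2-2\hat\Lambda(z)/w(z)$. Accept $z$ if no head appears.

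Repeat Step 4 until $B$ values $Z_1^*,\dots,Z_B^*$ have been accepted. If $P_0\notin\mathcal P_2$, or if the $n$ records run out, return zeros.

### 2.4. The Signed Bag of Little Bootstraps

FB requires $\Lambda$, and hence the formula for $g$. The next method uses only the replicates (2.1). It combines subset sizes with weights whose absolute sum stays bounded as the order of extrapolation grows.

**Lemma 1.** *Let $k\ge1$ and $m_1\ge4k$ be integers, and put $m_2=1024k^2m_1$. There are real numbers $\lambda_m$, $m_1\le m\le m_2$, with $\|\lambda\|_1\le2$, such that $\sum_m\lambda_mp(1/m)=p(0)$ for every polynomial $p$ of degree at most $k$.*

The weights solve a linear program that involves neither the data nor $g$, so they can be tabulated in advance. Take $m_1=C_0k$ for a sufficiently large integer constant $C_0$. Given a level $a\in(0,1)$ and a tolerance $0<\eta<\min(a,1-a)/3$, put $R=\lceil k/\eta^2\rceil$.

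To form a *bag*, draw sizes $m(1),\dots,m(R)$ independently with probabilities $|\lambda_m|/\|\lambda\|_1$. Compute one little bootstrap replicate $Y_r$ of each size, and set
$$\hat F(q)=\frac{\|\lambda\|_1}{R}\sum_{r=1}^R\operatorname{sign}(\lambda_{m(r)})\,1\{Y_r\le q\}.$$

The *signed bag of little bootstraps* (SBLB) uses a first bag to compute $q_\pm=\inf\{q:\hat F(q)\ge a\pm2\eta\}$, with $\inf\emptyset=0$. It then runs at most $k$ rounds. In each round it forms a new bag and computes
$$\hat d_-=a-\hat F(q_-),\qquad \hat d_+=\hat F(q_+)-a,$$
both clipped to $[0,4\eta]$. It returns $q_+$ with probability $\hat d_-/(8\eta)$, returns $q_-$ with probability $\hat d_+/(8\eta)$, and otherwise continues. If no round stops, it returns $q_+$. Denote the result by $\check q_a$.

## 3. THEORETICAL PROPERTIES

### 3.1. Accuracy and Optimality

We begin with the joint law of the FB replicates. Probabilities are taken over both the records and the auxiliary randomness, and $d_{\rm TV}$ denotes total variation distance.

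**Theorem 1.** *There are positive constants $c_0,n_0$ such that the following holds for $n_0\le n\le N$, $k=n$ and $B=\lfloor c_0n\rfloor$. FB reads at most $n$ records, and*
$$\sup_{P\in\mathcal P}d_{\rm TV}\big\{\operatorname{law}(Z_1^*,\dots,Z_B^*),\ F_P^{\otimes B}\big\}\le Ce^{-cn}.$$

Thus $n$ records reproduce a simulation study of $B$ new datasets of size $N$ from the unknown population, with each estimate centered at the unknown $\theta$. The theorem can also be applied with $P$ equal to the empirical law of the file, provided that this law lies in $\mathcal P$. It then gives jittered TB replicates at a constant number of reads each.

We next form intervals by the rank argument of Monte Carlo testing (Dwass, 1957). Round $a(B+1)$ at random to an adjacent integer $r$, so that $Er=a(B+1)$. Let $\hat q_a$ be the $r$th smallest FB replicate, clipped to $[-\sqrt n,\sqrt n]$. Define
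$$\mathcal I=\big[\tilde\theta-\hat q_{1-\alpha/2}/\sqrt N,\ \ \tilde\theta-\hat q_{\alpha/2}/\sqrt N\big]. \tag{3.1}$$

**Theorem 2.** *Fix $a,\alpha\in(0,1)$, and allow $c,C,n_0$ to depend on them. In the setting of Theorem 1, for every $P\in\mathcal P$ and every $q_a$ with $F_P(q_a)=a$,*
$$|\Pr(Z\le\hat q_a)-a|\le Ce^{-cn},\qquad E(\hat q_a-q_a)^2\le C/n.$$
*In particular, $|\Pr(\theta\in\mathcal I)-(1-\alpha)|\le Ce^{-cn}$. Moreover, $\mathcal I$ lies within $2\sqrt{n/N}$ of $\hat\theta$.*

The order $1/n$ is also the relative MSE of the analytical variance formula for a mean, applied to $n$ records (Ma and Wang, 2020, Theorem 1). Exponential accuracy therefore costs nothing in the order of the MSE.

The next theorem shows that no method does better. It allows randomization and unlimited computation.

**Theorem 3.** *Let $\mathcal H=\mathbb R$, $g(x)=x$ and $k=n$, and fix $\alpha\in(0,1)$ and $K_0\ge2$. There are positive constants $c_1,C$, depending only on $\alpha$ and $K_0$, such that the following hold for $1\le n\le c_1N$.*

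*(a) Every variable $Z^*$ generated from $n$ records satisfies $\sup_{P\in\mathcal P}d_{\rm TV}\{\operatorname{law}(Z^*),F_P\}\ge e^{-Cn}$.*

*(b) If $B\ge Cn$, then the law of any $B$ variables generated from $n$ records is at distance at least $1/4$ from $F_P^{\otimes B}$ for some $P\in\mathcal P$.*

*(c) Let $\mathcal I$ be any confidence set computed from $\bar X$ and the $n$ reserved records that always lies within $K_0\sqrt{n/N}$ of $\hat\theta$. Then*
$$\sup_{P\in\mathcal P}|\Pr(\theta\in\mathcal I)-(1-\alpha)|\ge e^{-Cn}.$$

Some restriction is needed in (c), because a random choice between $\mathbb R$ and the empty set has exact coverage. The one imposed allows a width of order $\sqrt n$ standard errors and is met by (3.1). Within this class, the minimax coverage error for the mean is therefore $e^{-\Theta(n)}$ as $n\to\infty$ with $n\le c_1N$.

The preceding results count reads. For SBLB we count fitting as well.

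**Theorem 4.** *Let $0<\eta<\min(a,1-a)/3$ and $C\log(1/\eta)\le k\le N$. SBLB uses subsets of size $O(k^3)$ and $O(\eta^{-2}k^5)$ reserved records. Its time under (1.1) is $O\{(\beta_1+\beta_2)\eta^{-2}k^5\}$. For every $P\in\mathcal P$,*
$$|\Pr(Z\le\check q_a)-a|\le Ce^{-ck},\qquad \Pr\{|F_P(\check q_a)-a|>3\eta\}\le4e^{-k/32}.$$

### 3.2. Hyperparameter Selection

Suppose that a coverage error $\delta\le1/2$ is required. For FB, take $n=\lceil C\log(1/\delta)\rceil$, provided that this is at most $N$. If a root MSE of $\eta$ is also required for the critical values, take $n$ of order $\eta^{-2}+\log(1/\delta)$. The two requirements add, and neither involves $N$. For the mean and $\delta\ge e^{-N}$, Theorem 3(c) shows that of order $\log(1/\delta)$ records are necessary within its class of confidence sets.

For SBLB, take $k$ of order $\log\{1/(\delta\eta)\}$. The three hyperparameters in (1.1) become
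$$m\in[C_0k,\ 1024C_0k^3],\qquad R=\lceil k/\eta^2\rceil\ \text{per bag},\qquad B=1.$$
For example, let $\delta=N^{-D}$ with $D>0$ fixed, and let $\eta=(\log N)^{-1/2}$. The subsets then have size $O(\log^3N)$, and the total time is $O(\log^6N)$. For each $P\in\mathcal P$, the delta method gives $F_P\Rightarrow N(0,\sigma^2)$. By Theorem 4, $\check q_a$ converges in probability to the $a$-quantile of this limit. Hence (3.1), with $\check q$ in place of $\hat q$, has asymptotically the same length as the normal interval with known variance.

### 3.3. General Parameters and Statistics

After rescaling, (C1) covers ratios, correlation coefficients and least squares coefficients of bounded data, as long as the relevant denominators stay away from zero. The covariance of $X$ may be singular, and the data may be discrete. Apart from measurability, nothing is assumed about $g$ away from $\mu$. A fitting routine may therefore return an arbitrary value on a degenerate subset.

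The Hilbert space formulation also covers estimating equations $\sum_i\Psi(Y_i,\vartheta)=0$ on a compact parameter set. Suppose that $\Psi(Y,\cdot)$ is real at real points, and is holomorphic and uniformly bounded on a fixed bounded complex neighborhood of that set, symmetric under conjugation. Take $X$ to be a fixed multiple of $\Psi(Y,\cdot)$, viewed as a square integrable holomorphic function. Assume that the population equation has a unique root, which is interior and has an invertible Jacobian. The holomorphic implicit function theorem then gives (C1), for some $\rho$ and $M$, for each coordinate of the root. Logistic regression with bounded covariates is an example. SBLB needs only the weighted fits, and never uses this representation.

## 4. CONCLUDING REMARKS

For analytic functions of bounded means with nondegenerate variance, the reading cost of inference is governed by the desired accuracy and not by the size of the dataset. A replicate costs a constant number of records, and the error decreases exponentially in the total number read.

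The results are theoretical. The constants in the proofs are large, the tuning constants depend on $(\rho,M,\sigma_0)$, and we have not studied numerical performance. Both methods are randomized. We give no bound on the arithmetic needed by FB. For black-box methods with fixed $\eta$, a gap remains between the lower bound $\log(1/\delta)$ and the time $\log^5(1/\delta)$ of SBLB. Unbounded records, dependent data and nonsmooth statistics are not covered.

## APPENDIX

### Appendix A. Preliminaries

We use three standard facts.

**(A1)** If $Y_1,\dots,Y_m$ are independent centered vectors in a Hilbert space with $\|Y_i\|\le b$, then $\Pr(\|\bar Y\|\ge x)\le2\exp\{-mx^2/(2b^2)\}$ (Pinelis, 1994, Theorem 3.5).

**(A2)** If a holomorphic function is bounded by $b$ on a ball of radius $r$, then its homogeneous Taylor term of degree $j$ has supremum at most $br^{-j}$ on the unit ball. By polarization, the associated symmetric $j$-linear form has norm at most $e^j$ times that supremum.

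**(A3)** If the nonnegative i.i.d. variables $T_i$ and the count $L$ have exponential tails, then so does $\sum_{i\le L}T_i$, with constants depending only on the given ones. The count need not be independent of the $T_i$. Indeed, the sum exceeds $x$ only if $L>cx$ or $\sum_{i\le cx}T_i>x$, and Chernoff's bound applies for small $c$.

*Reduction to finite support.* Let $P\in\mathcal P$, and let $P^{(L)}$ be the empirical law of $L$ draws from $P$. Let $L\to\infty$ with everything else fixed. Then $P^{(L)}\in\mathcal P_1$ with probability tending to one. Any $m$ draws from $P^{(L)}$ have an unconditional law within $m^2/L$ of $P^{\otimes m}$. Also, $g(\mu_{P^{(L)}})\to\theta$ in probability, and a vanishing shift changes the density of $\xi$ by a vanishing amount in $L^1$.

It follows that $E F_{P^{(L)}}^{\otimes B}\to F_P^{\otimes B}$ in total variation. The unconditional output law of any procedure that reads a bounded number of records converges in the same way. Hence it suffices to prove Theorem 1, and the inequalities (D.1) and (F.1) below, for finitely supported $P\in\mathcal P_1$.

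### Appendix B. Proof of Proposition 1

In this proof we write $\rho,\sigma_0$ for the parameters of $\mathcal P_2$. We choose small constants $\varepsilon\le\rho/8$, $\gamma\le1$ and $t_0\le\varepsilon$, in that order, and then a large $N_0$. The constants implicit in $O(\cdot)$ do not depend on these choices.

Put $Q=P+V$. Then $Q$ has total mass one, $|Q|\le13$ and $\|\mu_Q-\mu\|<\varepsilon$. Throughout, $t$ is complex with $|t|\le t_0$.

**Step 1: a self-consistent tilt.** For complex $b$ with $\|b-\mu\|\le\rho/4$, let
$$\nu_{t,b}(dx)=e^{t\dot g(b)x}Q(dx)\Big/\int e^{t\dot g(b)x}\,dQ.$$
By Cauchy's estimates, the first two derivatives of $g$ are $O(1)$ on the ball of radius $3\rho/4$. The denominator is therefore $1+O(|t|)$. The map $b\mapsto\int x\,d\nu_{t,b}$ equals $\mu_Q+O(|t|)$ and has derivative $O(|t|)$. For small $t_0$ it is a contraction of the ball $\|b-\mu\|\le\rho/4$ into itself.

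Let $b=b(t,V)$ be its fixed point. As a uniform limit of holomorphic iterates, $b$ is holomorphic in $(t,V)$. The measure $\nu=\nu_{t,b}$ has total mass one, and
$$b=\mu_Q+O(|t|),\qquad |\nu|\le14,\qquad \int(x-b)\,d\nu=0.$$
Define
$$\kappa(t)=t\{g(b)-g(\mu_Q)\}+\log\int e^{t\dot g(b)(x-b)}\,dQ.$$
The first term is $t\dot g(b)(b-\mu_Q)+O(|t|^3)$. The second is
$$t\dot g(b)(\mu_Q-b)+\frac{t^2}2\Big[\int\{\dot g(b)x\}^2dQ-\{\dot g(b)\mu_Q\}^2\Big]+O(|t|^3).$$
Since $\|\Phi(V)\|<\varepsilon$ and $\|b-\mu\|=O(\varepsilon)$, the bracket is $\sigma^2+O(\varepsilon)$. Hence
$$\kappa(t)=\tfrac12\sigma^2t^2\{1+O(\varepsilon)\}. \tag{B.1}$$

**Step 2: the nonlinear remainder.** Put $r_0=\rho/2$ and $G(u)=g(b+u)-g(b)-\dot g(b)u$. Then $|G(u)|\le C_1\|u\|^2$ for $\|u\|\le r_0$, with $C_1=O(1)$. Expand $e^{tNG(u)}=\sum_jH_j(u)$ in homogeneous polynomials, so that $H_0=1$ and $H_1=0$. By (A2), the supremum of $|H_j|$ on the unit ball satisfies
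$$\|H_j\|\le r^{-j}e^{C_1|t|Nr^2}\qquad(0<r\le r_0). \tag{B.2}$$
Write $\bar x=N^{-1}\sum_{i=1}^N x_i$. We claim that, with $C_2=3e^{15}$ and $1\le j\le N$,
$$\Big|\int H_j(\bar x-b)\,d\nu^{\otimes N}\Big|\le\|H_j\|\big(C_2\sqrt{j/N}\big)^j. \tag{B.3}$$

To see this, expand the $j$-linear form over index tuples, and group the tuples by the partition $\pi$ of $\{1,\dots,j\}$ that records equal indices. Unused coordinates integrate to one. A partition with a singleton contributes zero, because $\nu$ is centered at $b$. Any other partition corresponds to at most $N^{|\pi|}$ tuples, where $|\pi|$ is its number of blocks. Since $\|x-b\|\le3$, each tuple contributes at most $N^{-j}e^j\|H_j\|3^j14^{|\pi|}$.

By the exponential formula for partitions, the total is at most $N^{-j}e^j\|H_j\|\,j!$ times the coefficient of $v^j$ in
$$\exp\{14N(e^{3v}-1-3v)\}.$$
This series has nonnegative coefficients, and its value at $v=\sqrt{j/N}/3$ is at most $e^{14j}$. The coefficient is thus at most $(3\sqrt{N/j})^je^{14j}$. Using $j!\le j^j$ gives (B.3).

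Let $j_0=\lfloor\gamma N\rfloor$, and define the holomorphic function
$$A(t)=\sum_{j\le j_0}\int H_j(\bar x-b)\,d\nu^{\otimes N}.$$
If $\gamma\le(\varepsilon r_0/C_2)^2$, we may take $r=C_2\sqrt{j/N}/\varepsilon$ in (B.2) for $2\le j\le j_0$. The $j$th term then has modulus at most $\varepsilon^j\exp(C_1C_2^2t_0j/\varepsilon^2)$, which is at most $(2\varepsilon)^j$ for small $t_0$. Summing over $j\ge2$ yields
$$|A(t)-1|\le\varepsilon. \tag{B.4}$$

**Step 3: the characteristic function.** In this step let $Q$ be a probability measure, and let $t=i\tau$ with $\tau$ real. Put $\chi(\tau)=E_Q e^{tN\{g(\bar X)-g(\mu_Q)\}}$. By the definitions of $\nu$ and $\kappa$,
$$e^{N\kappa(t)}A(t)=E_Q\Big[e^{tN\{g(b)-g(\mu_Q)+\dot g(b)(\bar X-b)\}}\sum_{j\le j_0}H_j(\bar X-b)\Big].$$
The exponential factor has modulus at most $e^{O(t_0N)}$.

On the event $\|\bar X-\mu_Q\|\le r_0/4$, we have $\|\bar X-b\|\le r_0/2$. There the full series would give exactly the integrand of $\chi$. By (B.2) with $r=r_0$, truncation changes it by at most $2^{-j_0}e^{O(t_0N)}$.

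By (A1), the complementary event has probability at most $2e^{-Nr_0^2/128}$. On it, the integrand of $\chi$ has modulus one, and the displayed integrand has modulus at most $2(3/r_0)^{j_0}e^{O(t_0N)}$. Choose $\gamma$ so that also $(3/r_0)^\gamma\le e^{r_0^2/256}$, and then take $t_0$ small. We obtain
$$|\chi(\tau)-e^{N\kappa(i\tau)}A(i\tau)|\le Ce^{-cN}\qquad(|\tau|\le t_0). \tag{B.5}$$

**Step 4: the saddlepoint.** Return to complex $Q$, and put
$$K(t)=\kappa(t)+(k/N)\log(\sinh t/t).$$
By (B.1), $K(t)=\frac12s^2t^2\{1+O(\varepsilon)\}$. In particular, $K(0)=K'(0)=0$. Cauchy's estimate gives $K''(t)=s^2\{1+O(\varepsilon)\}$ for $|t|\le t_0/2$.

Set $t_1=t_0/4$ and $y_0=\sigma_0^2t_1/16$. Let $y=z/\sqrt N$, with $|y|\le y_0$. The map $t\mapsto t-\{K'(t)-y\}/s^2$ has Lipschitz constant $O(\varepsilon)$ on $|t|\le t_0/2$ and sends this disc into itself. Its fixed point $t_*$ is holomorphic in $V$ and satisfies
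$$K'(t_*)=y,\qquad t_*=ys^{-2}\{1+O(\varepsilon)\},\qquad |t_*|\le t_1/8.$$
Define
$$\tilde f(V,z)=\frac{\sqrt N}{2\pi}\int_{-t_1}^{t_1}e^{N\{K(t_*+i\tau)-(t_*+i\tau)y\}}A(t_*+i\tau)\,d\tau. \tag{B.6}$$
Taylor's formula shows that the exponent equals
$$N\{K(t_*)-t_*y\}-\tfrac12Ns^2\tau^2\{1+O(\varepsilon)\},$$
where $N\{K(t_*)-t_*y\}=-z^2\{1+O(\varepsilon)\}/(2s^2)$.

For $x\ge0$ we have $|e^{-x\{1+O(\varepsilon)\}}-e^{-x}|=O(\varepsilon)xe^{-x/2}$. Together with (B.4), this gives, for $N\ge N_0$,
$$\tilde f(V,z)=(2\pi s^2)^{-1/2}e^{N\{K(t_*)-t_*y\}}\,\Gamma(V,z),$$
where $\Gamma$ is holomorphic in $V$ and $\Gamma=1+O(\varepsilon)$. Using the principal logarithm, set
$$\Lambda(V,z)=N\{K(t_*)-t_*y\}+z^2/(2s^2)+\log\Gamma(V,z).$$
Then $\tilde f=\varphi_se^\Lambda$ and $|\Lambda|=O(\varepsilon)w(z)$, which gives (2.2) for small $\varepsilon$. Every construction above commutes with complex conjugation, so $\Lambda$ is real for real $V$.

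**Step 5: comparison with the true density.** Let $Q$ again be a probability measure. Let $h$ equal one for $|\tau|\le t_1/2$, vanish for $|\tau|\ge t_1$, and be linear in between. Split the density of $\xi$ as $u_1+u_2$, with Fourier transforms
$$\hat u_1=h(\tau)(\sin\tau/\tau)^k,\qquad \hat u_2=\{1-h(\tau)\}(\sin\tau/\tau)^k.$$
On $|\tau|\ge t_1/2$ we have $|\sin\tau/\tau|\le e^{-c}$. Both $\sin\tau/\tau$ and its derivative are square integrable. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\|u_2\|_1\le C(\|\hat u_2\|_2+\|\hat u_2'\|_2)\le Ce^{-ck}.$$
Convolution with a probability measure does not increase the $L^1$ norm. Hence $f_Q$ is within $Ce^{-ck}$ in $L^1$ of
$$f_1(z)=\frac{\sqrt N}{2\pi}\int_{-t_1}^{t_1}e^{-i\tau Ny}\chi(\tau)h(\tau)(\sin\tau/\tau)^k\,d\tau.$$

For $|y|\le y_0$ we make three changes to this integral, each at a cost of at most $C\sqrt Ne^{-cN}$.

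1. By (B.5), replace $\chi(\tau)(\sin\tau/\tau)^k$ with $e^{NK(i\tau)}A(i\tau)$.
2. Replace $h$ with one, using $\operatorname{Re}K(i\tau)\le-s^2\tau^2/4$.
3. Shift the contour by $t_*$. On the connecting segments $t=\pm it_1+vt_*$, $0\le v\le1$, we have $\operatorname{Re}t^2\le-47t_1^2/64$ and $|t|\le9t_1/8$. Thus $\operatorname{Re}K(t)\le-s^2t_1^2/3$ for small $\varepsilon$, while $|ty|\le s^2t_1^2/12$.

The result is (B.6). Therefore $\int_{|z|\le y_0\sqrt N}|f_1-\tilde f|\,dz\le Ce^{-cN}$. Finally, (A1) applied to $\bar X$ and to $\xi$, together with the local Lipschitz bound on $g$, gives $\Pr_Q(|Z|>y_0\sqrt N)\le Ce^{-cN}$. Since $k\le N$, (2.3) follows. ∎

### Appendix C. Proof of Theorem 1

Let $P\in\mathcal P_1$ be finitely supported. By (A1), $\|\Phi(P_0-P)\|\le\zeta$ except with probability $Ce^{-cn}$. Condition on such a pilot. Then $P_0\in\mathcal P_2$ and $\|P-P_0\|\le1/6$. We first analyze FB with an unlimited supply of records.

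*Step 2 of FB.* The empirical law $Q$ of a block satisfies $E\|\Phi(Q-P)\|^2\le\zeta^3/16$. By Markov's inequality, $\|\Phi(Q-P_0)\|>2\zeta$ with probability at most $\zeta/16$. Thus $p\in[\zeta/16,\zeta/8]$, and the factory gives $E(\zeta U)=p$. As $U,W_0,W_1$ are independent,
$$EW=(1-p)E(Q\mid\text{unmarked})+pE(Q\mid\text{marked})=P.$$
Moreover, $|W-P_0|\le2$ and $\|\Phi(W-P_0)\|\le2\zeta+2\sqrt2\zeta\le\varepsilon/6$. Hence $\|W-P_0\|\le1/6$ always.

*Step 3 of FB.* By (2.2) and (A2),
$$|\hat\Lambda(z)|\le\frac{w(z)}8\{1+(2e/6)^J\}\le\frac{w(z)}4.$$
The coin probabilities in Step 4 therefore lie in $[0,1]$. By independence and multilinearity,
$$E\hat\Lambda(z)=\sum_{j\ge0}\Lambda_j(P-P_0,\dots,P-P_0;z)=\Lambda(P-P_0,z).$$

*Step 4 of FB.* Given $z$, the number of heads is Poisson with mean $w(z)/4-\Lambda(P-P_0,z)$. For $|z|\le y_0\sqrt N$, the proposal density times the acceptance probability is thus
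$$\varphi_{\sqrt2s}(z)\,e^{-w(z)/4+\Lambda(P-P_0,z)}=2^{-1/2}e^{-1/4}\tilde f(P-P_0,z).$$
By (2.3), $\tilde f(P-P_0,\cdot)$ is within $Ce^{-cn}$ of $f_P$ in $L^1$. For $n\ge n_0$, a proposal is therefore accepted with probability at least $1/4$. The accepted values are i.i.d., each with law within $Ce^{-cn}$ of $F_P$. The joint law of $B\le n$ of them is within $Cne^{-cn}$ of $F_P^{\otimes B}$.

*Reading cost.* The two waiting times in Step 2, the number of factory inputs, the index $J$ and the number of proposals per acceptance all have uniform exponential tails. So does the Poisson count, because $w(z)$ is distributed as $1+2\chi_1^2$. Repeated use of (A3) shows that the number of records per accepted value has uniform exponential tails.

These numbers are i.i.d. For small $c_0$, Chernoff's bound shows that $\lfloor c_0n\rfloor$ of them sum to at most $n/2$, except with probability $e^{-cn}$. Imposing the limit of $n$ records therefore changes the output law by at most $e^{-cn}$. Averaging over the pilot and applying Appendix A completes the proof. ∎

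### Appendix D. Proof of Theorem 2

Apply Proposition 1 with $V=0$. For each fixed $L$ and all large $n$, it gives
$$\begin{aligned}\Pr(|Z|>x)&\le Ce^{-cx^2}+Ce^{-cn}&&(x\ge0),\\ F_P(x')-F_P(x)&\ge c_L(x'-x)-Ce^{-cn}&&(-L\le x\le x'\le L),\end{aligned} \tag{D.1}$$
where $c_L>0$. By Appendix A these bounds hold on all of $\mathcal P$. Choose $L$ with $\Pr(|Z|>L)\le\min(a,1-a)/2$, so that $|q_a|\le L$.

By Theorem 1 and (D.1), we can couple $\hat q_a$ with the $r$th order statistic $Z_{(r)}$ of $B$ independent draws from $F_P$, so that they differ with probability at most $Ce^{-cn}$. Both are independent of $Z$. Since $F_P$ is continuous, exchangeability gives
$$\Pr(Z\le Z_{(r)})=Er/(B+1)=a.$$
This proves the first inequality.

By Hoeffding's inequality, $|Z_{(r)}|\le L$ except with probability $Ce^{-cn}$. On that event, (D.1) gives
$$c_L|Z_{(r)}-q_a|\le|F_P(Z_{(r)})-a|+Ce^{-cn}.$$
Given $r$, the variable $F_P(Z_{(r)})$ has the Beta$(r,B+1-r)$ law. Hence $E\{F_P(Z_{(r)})-a\}^2\le C/B$. The exceptional events contribute at most $C(\sqrt n+L)^2e^{-cn}$ to the MSE of $\hat q_a$. This proves the second inequality.

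The coverage statement follows by taking $a=\alpha/2$ and $a=1-\alpha/2$. The last assertion follows from the clipping and from $|\xi|/N\le n/N\le\sqrt{n/N}$. ∎

### Appendix E. Proof of Theorem 3

For $v\in I=[1/2,2/3]$, let $P_v$ put mass $v^2/2$ at each of $\pm1$ and the remaining mass at zero. Then $P_v\in\mathcal P$ and $\theta=0$. Put $S=N\bar X$. The number of nonzero reserved records equals $j$ with probability
$$b_j(v)=\binom njv^{2j}(1-v^2)^{n-j}.$$
Given $j$, the law of these records does not depend on $v$.

**Parts (a) and (c).** Put $x_0=K_0\sqrt{nN}$. For numbers $\phi_j(x),\psi_j\in[0,1]$, consider
$$A_1(v)=\sum_jb_j(v)\sum_{|x|\le x_0}\phi_j(x)\Pr\nolimits_v(S=x),\qquad A_2(v)=\sum_jb_j(v)\psi_j.$$

In (a), take $A_1=\Pr_v(|Z|\le1)$ and $A_2=\Pr_v(|Z^*|\le1)$. These have the required form, because $|Z|\le1$ implies $|S|\le\sqrt N+n\le x_0$. Chebyshev's inequality gives $A_1(1/2)\ge5/12$. In (c), take $A_1=\Pr_v(0\in\mathcal I)$ and $A_2=1-\alpha$. In both cases $A_1(1/2)+A_2(1/2)\ge c$, and we must bound $\delta=\sup_I|A_1-A_2|$ from below.

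The polynomial $A_2$ is even. We show that $A_1$ is exponentially close to an odd holomorphic function. By Fourier inversion,
$$\Pr\nolimits_v(S=x)=\frac1{2\pi v}\int_{-\pi v}^{\pi v}\cos(xu/v)\big[1-v^2\{1-\cos(u/v)\}\big]^N du.$$
Let $\pi_x(v)$ be the same expression with the integral restricted to $|u|\le u_0$, where $u_0$ is a small absolute constant. For $v\in I$, the bracket lies in $[1/9,1-c]$ on the omitted range. The restriction therefore changes the value by at most $e^{-cN}$.

The function $\pi_x$ is holomorphic and odd on the annulus $\Omega=\{v\in\mathbb C:1/4<|v|<1\}$. On $\Omega$ the bracket is $1-u^2/2+O(u^4)$, so its modulus is at most $e^{-u^2/4}$ for $|u|\le u_0$. Also,
$$|\cos(xu/v)|\le e^{4|xu|}\le e^{Nu^2/8+32x^2/N}.$$
Hence $|\pi_x(v)|\le CN^{-1/2}e^{32x^2/N}$ on $\Omega$. In addition, $\sum_j|b_j(v)|\le3^n$ there.

Let $\tilde A_1$ be $A_1$ with $\pi_x(v)$ in place of $\Pr_v(S=x)$. It is odd and holomorphic on $\Omega$, and it is within $Ce^{-cN}$ of $A_1$ on $I$. The difference $\tilde A_1-A_2$ has modulus at most $e^{Cn}$ on $\Omega$, and at most $\delta+Ce^{-cN}$ on $I$.

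The domain $\Omega\setminus I$ is connected. Let $\omega>0$ be the harmonic measure of $I$ in this domain, seen from $-1/2$. It is an absolute constant. By parity and the two-constants theorem,
$$|\tilde A_1(1/2)+A_2(1/2)|=|(\tilde A_1-A_2)(-1/2)|\le(\delta+Ce^{-cN})^\omega e^{Cn}.$$
For large $N$ the left side is bounded below by a positive constant. Thus $\delta+Ce^{-cN}\ge e^{-C'n}$ for some constant $C'$. If $c_1$ is small, then $1\le n\le c_1N$ forces $N$ to be large and $Ce^{-cN}\le e^{-C'n}/2$. This proves (a) and (c).

**Part (b).** Take $v^2=1/4$ and $v'^2=1/4+1/(10\sqrt n)$. The Kullback–Leibler divergence of $P_{v'}^{\otimes n}$ from $P_v^{\otimes n}$ is at most $16/300$. By Pinsker's inequality, the two output laws of any procedure are within $1/4$ in total variation.

On the other hand, $E_vZ^2=v^2+n/(3N)$ and $E_vZ^4\le C$. Apply Chebyshev's inequality to the average of $B$ squared draws. It shows that $F_{P_v}^{\otimes B}$ and $F_{P_{v'}}^{\otimes B}$ are at distance at least $3/4$ once $B\ge Cn$. The triangle inequality gives (b). ∎

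### Appendix F. Proofs of Lemma 1 and Theorem 4

**Proof of Lemma 1.** By the Hahn–Banach theorem, it suffices to show that $|p(0)|\le2\max_{m_1\le m\le m_2}|p(1/m)|$ for every real polynomial $p$ of degree at most $k$. Define the polynomials
$$p_1(y)=(1-y)^k\,p\Big(\frac{y}{m_1(1-y)}\Big),\qquad p_2(y)=(1-y)^{7k}p_1(y).$$
Let $b=\max_{[0,1/4]}|p_1|$. By the extremal property of Chebyshev polynomials, $|p_1|\le14^kb$ on $[0,1]$. Hence $|p_2|\le(14/128)^kb$ on $[1/2,1]$, whereas $\max_{[0,1/4]}|p_2|\ge(3/4)^{7k}b$. Since $(3/4)^7>14/128$, the maximum of $|p_2|$ on $[0,1]$ is attained in $[0,1/2]$.

Thus $T(\vartheta)=p_2(\sin^2\vartheta)$ is a trigonometric polynomial of degree at most $16k$ whose modulus is largest at some $\vartheta_*\in[0,\pi/4]$. At the points $\vartheta_m=\arctan\sqrt{m_1/m}$ we have $|T(\vartheta_m)|\le|p(1/m)|$. These points decrease from $\pi/4$ to at most $1/(32k)$, in steps of at most $1/(4m_1)\le1/(16k)$. One of them is therefore within $1/(32k)$ of $\vartheta_*$. At that point, Bernstein's inequality $\|T'\|_\infty\le16k\|T\|_\infty$ gives
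$$|T(\vartheta_m)|\ge\|T\|_\infty/2\ge|T(0)|/2=|p(0)|/2.\qquad∎$$

**Proof of Theorem 4.** There are at most $k+1$ bags. Each has $R$ replicates of size at most $m_2=O(k^3)$, which gives the cost bounds. The lower bound on $k$ also ensures that $N\ge N_0$.

*Bias of a bag.* We claim that, for every $q$,
$$|E\hat F(q)-F_P(q)|\le Ce^{-ck}. \tag{F.1}$$
By Appendix A, let $P\in\mathcal P_1$ be finitely supported. Apply Proposition 1 at $P$, and put $\tilde F(V)=\int_{-\infty}^q\tilde f(V,z)\,dz$. By (2.2), this function is holomorphic on $\|V\|<1$ and bounded by $e^{1/8}(4/3)^{1/2}<2$. Let $T_k$ be its Taylor polynomial of degree $k$.

Put $V_m=\hat P_m-P$. We always have $\|V_m\|\le3/\varepsilon$. By (A1), $\|V_m\|\le1/2$ except with probability $2e^{-cm}$. Hence (2.3) and (A2) give
$$|EF_{\hat P_m}(q)-ET_k(V_m)|\le Ce^{-ck}+2^{1-k}+2e^{-cm}\{1+4(3/\varepsilon)^k\}.$$
For $m\ge C_0k$ with $C_0$ large, the right side is at most $Ce^{-ck}$.

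The measure $V_m$ is an average of $m$ independent centered terms. Grouping index tuples as in the proof of (B.3), we find that the Taylor term of degree $j\ge1$ has expectation
$$m^{-j}\sum_\pi m(m-1)\cdots(m-|\pi|+1)\,c_\pi.$$
The sum is over partitions without singletons, and the $c_\pi$ do not depend on $m$. Since $|\pi|\le j/2$, this is a polynomial in $1/m$ of degree at most $j$ with no constant term. Lemma 1 now gives $\sum_m\lambda_mET_k(V_m)=\tilde F(0)$. By (2.3), $\tilde F(0)$ is within $Ce^{-ck}$ of $F_P(q)$. As $E\hat F(q)=\sum_m\lambda_mEF_{\hat P_m}(q)$ and $\|\lambda\|_1\le2$, (F.1) follows.

*Concentration of a bag.* Now let $P\in\mathcal P$ be arbitrary. The function $\hat F/\|\lambda\|_1$ is a difference of two empirical subdistribution functions. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), each deviates from its mean by more than $\eta/8$ in supremum norm with probability at most $2e^{-R\eta^2/32}$. Since $k\ge C\log(1/\eta)$, the bound in (F.1) is at most $\eta/2$. Thus
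$$\Pr\Big(\sup_q|\hat F(q)-F_P(q)|>\eta\Big)\le4e^{-k/32}. \tag{F.2}$$

Condition on a first bag with error at most $\eta$. Since $F_P$ is continuous, both
$$d_-=a-F_P(q_-)\qquad\text{and}\qquad d_+=F_P(q_+)-a$$
lie in $[\eta,3\eta]$. This proves the second inequality of the theorem.

*The race.* Let $e_\pm$ be the expectations of the clipped values $\hat d_\pm$. Clipping has no effect outside the event in (F.2), and $|\hat F|\le2$. Therefore $|e_\pm-d_\pm|\le\Delta$ with $\Delta=Ce^{-ck}$, and we may assume that $\Delta\le\eta/2$.

The rounds are independent, and each stops with probability $(e_-+e_+)/(8\eta)\ge1/8$. Given that some round stops, the output is $q_+$ with probability $e_-/(e_-+e_+)$. The conditional mean of $F_P(\check q_a)-a$ then has modulus
$$\frac{|e_-d_+-e_+d_-|}{e_-+e_+}\le\frac{\Delta(d_-+d_+)}{\eta}\le6\Delta.$$
No round stops with probability at most $(7/8)^k$. Finally, $Z$ is independent of $\check q_a$, so $\Pr(Z\le\check q_a)=EF_P(\check q_a)$. This differs from $a$ by at most $6\Delta+(7/8)^k+4e^{-k/32}$. ∎
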